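# Extreme value distributions for weakly correlated fitnesses on regular interaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all limit distributions of the largest fitness in the NK model when the parent density is log-concave, the interaction network is asymptotically regular, and each fitness contribution depends on a nonvanishing fraction of the loci. The network is otherwise arbitrary. The Gumbel law holds if and only if the vertex connectivity of the network diverges, however slowly. In general, the subsequential limits form an explicit family built from finitely many coupled Poisson processes. Every member of this family occurs, and its tail, of order $x^{m-1}e^{-\beta x}$, gives the number $m$ of modules in the network. For log-concave parents we also show that the largest fitness has the same leading order on all asymptotically regular networks of diverging degree.

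## I. Introduction

The largest of many independent and identically distributed (i.i.d.) random variables has only three possible nondegenerate limit laws: Gumbel, Fréchet and Weibull. For a class of correlated variables, one would like to know exactly when the i.i.d. law survives, and to have a complete list of the laws that replace it.

Jain [1] studied these questions for fitnesses that are correlated because they are sums with common terms. She used the block model [2] in the weakly correlated regime, where the block length $\ell$ is a fixed fraction of the sequence length $L$. For the fittest sequence with a given number of mutations, she found i.i.d. laws in some cases and new laws in others, and asked whether the new laws appear elsewhere.

Disjoint blocks are only one pattern of interactions. The NK model [3] allows any network, and how much its properties depend on this choice is an old question [4,5]. For adjacent neighbourhoods, the leading order of the largest fitness was studied at fixed $\ell$ in [6,7], and the multiplicity of near maxima in [8]. Chen and Tang [9] found the leading order for Gaussian tables, adjacent neighbourhoods and $\ell$ proportional to $L$. They asked about other parent distributions and about $\ell=o(L)$.

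The closest limit theorem is due to Bolthausen and Kistler [10], for a nonhierarchical extension of the random energy model [11]. Their Gaussian model has a fixed number of terms, each of variance proportional to $L$. Under irreducibility conditions, its extremes converge to a Poisson cascade. They need no regularity, but their setting excludes a growing number of different interaction sets, and couplings of vanishing relative strength.

Here we answer both questions above for the global maximum, assuming a log-concave parent, an asymptotically regular network and $\ell$ of order $L$. The deciding quantity is the vertex connectivity of the network. For example, take two blocks and interchange $a$ disjoint pairs of links between them. The Gumbel law holds if and only if $a\to\infty$, although each block has $L^2/4$ links.

Section II defines the model. The theorems are stated and proved in Sec. III, and Sec. IV discusses their scope.

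## II. NK model of correlated fitnesses

Let $V$ be a set of $L$ loci and $I$ a set of $n$ *terms*. Term $i$ reads a set $B_i\subset V$ and has a table with one entry for each configuration in $\{0,1\}^{B_i}$. All entries of all tables are independent with density $p$. Writing $f_i(\sigma)$ for the entry selected by $\sigma\in\{0,1\}^V$, we put

$$
w(\sigma)=\sum_{i\in I}f_i(\sigma),\qquad M=\max_\sigma w(\sigma)=w(\sigma^*).
$$

The correlation between two fitnesses is the fraction of entries that they share.

The *network* is the bipartite graph on $V\cup I$ that joins $i$ to the loci in $B_i$. Its vertex connectivity $\kappa$ is the least number of vertices whose removal disconnects it or leaves a single vertex. We consider sequences of networks with $L\to\infty$ and use three assumptions.

* **(A1)** The density $p$ is fixed and log-concave.
* **(A2)** All vertex degrees are $(1+o(1))\ell$, uniformly, and $\ell\to\infty$. In particular $n=L+o(L)$.
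* **(A3)** $\liminf \ell/L>0$.

Gaussian, uniform and exponential parents satisfy (A1). The block network consists of disjoint sets of $\ell$ loci, each read by $\ell$ terms. Unlike in [1], different blocks have independent tables, and we maximise over all sequences.

Let $\Lambda(\theta)=\ln\int e^{\theta x}p(x)\,dx$ and $p_\theta(x)=e^{\theta x-\Lambda(\theta)}p(x)$. Integrable log-concave functions have exponential tails, so $\Lambda$ is finite on an open interval containing $0$. Call its right end $\theta_0\le\infty$. The function $\theta\Lambda'(\theta)-\Lambda(\theta)$ increases from $0$ to $\infty$ on $[0,\theta_0)$. We can therefore define $\beta\in(0,\theta_0)$ and $\mu$ by

$$
\mu=\Lambda'(\beta),\qquad \beta\mu-\Lambda(\beta)=\ln2 .
$$

For a standard Gaussian parent, $\beta=\mu=\sqrt{2\ln 2}$.

We identify sequences with subsets of $V$ and add them modulo 2. The law of the landscape is invariant under translations $\sigma\mapsto\sigma+T$. We say that $T$ *hits* $i$ if $T\cap B_i\ne\emptyset$. Thus $\sigma$ and $\sigma+T$ share precisely the entries of the terms that are not hit. We write $Z_\theta=\sum_\sigma e^{\theta w(\sigma)}$, and "w.h.p." means with probability tending to one.

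## III. Distribution of the largest fitness

**Theorem 1.** *Under (A1) and (A2), $M/L\to\mu$ in probability.*

The networks have *no sparse cut* if for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $L$, every division of the vertices into two sets of size at least $\varepsilon L$ is crossed by at least $\varepsilon'L^2$ edges. Under (A3), this holds for adjacent neighbourhoods and w.h.p. for random ones.

**Theorem 2.** *Assume (A1)–(A3), and define $b$ by $\mathbb P(M\le b)=e^{-1}$.*

*(i) If $\kappa\to\infty$, then $\mathbb P(M\le b+x)\to\exp(-e^{-\beta x})$.*

*(ii) Otherwise, no affine normalisation of $M$ converges to a Gumbel law.*

*(iii) If there is no sparse cut, the limit in (i) holds with $b$ replaced by the i.i.d. location factor $\tilde b$, defined by $2^L\,\mathbb P(w(0)>\tilde b)=1$.*

To describe the other limits, define a *skeleton* $\mathcal S$ with $m\ge1$ modules by the following data:

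* finite sets $Y_1,\dots,Y_m$, possibly empty or overlapping, with union $Y$;
* finitely many *couplings* $i$, each with a set $B_i\subset Y$ and a nonempty set $A_i\subset\{1,\dots,m\}$.

For $j\le m$ and $y\in\{0,1\}^{Y_j}$, take independent Poisson processes $\Pi_{j,y}$ on $\mathbb R$ of intensity $\beta e^{-\beta x}dx$. A *state* consists of $z\in\{0,1\}^Y$ and one point $\xi_j\in\Pi_{j,z|Y_j}$ for each $j$. Put

$$
M_{\mathcal S}=\max_{\text{states}}\Big[\sum_{j=1}^m\xi_j+\sum_i f_i\big(z|B_i,(\xi_j)_{j\in A_i}\big)\Big].\tag{1}
$$

Given the Poisson processes, the $f_i$ have density $p$ and are independent for different couplings or different arguments.

**Theorem 3.** *Assume (A1).*

*(i) Under (A2) and (A3), every subsequence has a further subsequence along which $M-b_L$ converges in law to $M_{\mathcal S}$, for some constants $b_L$ and some skeleton $\mathcal S$.*

*(ii) Every skeleton arises in this way from networks satisfying (A2) and (A3).*

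*(iii) For a skeleton with $m$ modules, $\mathbb P(M_{\mathcal S}>x)$ lies between two positive multiples of $x^{m-1}e^{-\beta x}$ for $x\ge1$.*

The proofs use three published results.

* *Harris's inequality* [12]: two increasing functions of independent real variables have nonnegative covariance.
* *Prékopa's theorem* [13]: marginals of a log-concave function are log-concave.
* *Concentration* [14]: a Lipschitz function of i.i.d. log-concave variables, with partial derivatives bounded by $1$ and gradient norm at most $\sqrt n$, deviates from its mean by more than $t$ with probability at most $2e^{-c_0\min(t,t^2/n)}$. Here $c_0>0$ depends only on $p$.

### A. Leading order

Let $\mathbb P^*$ be the law under which the entries $x_i=f_i(0)$ have density $p_\beta$ and all other entries are unchanged. Its density with respect to $\mathbb P$ is $e^{\beta w(0)-n\Lambda(\beta)}$. Hence, for every event $E$,

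$$
2^L\,\mathbb P\big(E,\ w(0)\ge(\mu-\delta)L\big)\le e^{\beta\delta L+o(L)}\,\mathbb P^*(E).\tag{2}
$$

We group the sequences $T$ by an argument of container type [15]. Fix a small $\eta>0$, and let $S$ be the set of terms not hit by $T$. Start with $U=\emptyset$. While some $i\in S$ has $|B_i\setminus U|\ge\eta\ell$, add the first such $B_i$ to $U$. At the end put $C=\{i\in I:|B_i\setminus U|<\eta\ell\}$. For large $L$,

$$
T\cap U=\emptyset,\qquad S\subset C,\qquad |C|\le|U|+2\eta L .\tag{3}
$$

The last bound follows by counting the edges between $C$ and $U$.

The construction takes at most $L/(\eta\ell)$ steps, so only $e^{o(L)}$ pairs $(U,C)$ occur. Each comes from at most $2^{L-|U|}$ sequences $T$. By Chernoff's bound, the event

$$
\mathcal E=\Big\{\sum_{i\in C}x_i\le\mu|C|+\eta L\ \text{ for all these }C\Big\}
$$

fails with exponentially small $\mathbb P^*$-probability.

Put $q=|C\setminus S|$, $r=n-|C|$ and

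$$
D_T=w(T)-\sum_{i\in C}x_i-\mu r=\sum_{i\in C\setminus S}(f_i(T)-x_i)+\sum_{i\notin C}(f_i(T)-\mu).
$$

On $\mathcal E$ we have $w(T)\le\mu n+\eta L+D_T$. For $0\le\lambda\le\beta$, independence and Taylor's formula give

$$
\begin{aligned}
\ln\mathbb E^*e^{(\beta-\lambda)D_T}&=q[\Lambda(\beta-\lambda)+\Lambda(\lambda)-\Lambda(\beta)]+r[\Lambda(\beta-\lambda)-(\beta-\lambda)\mu]\\
&\le-r\ln2-q\lambda(\mu-\Lambda'(0))+O(\lambda^2L).
\end{aligned}\tag{4}
$$

Note that $\mu>\Lambda'(0)$.

*Proof of Theorem 1.* The upper bound follows from $\mathbb EZ_\beta=e^{\beta\mu L+o(L)}$.

For the lower bound, (3) and (4) with $\lambda=0$ give $\mathbb E^*\sum_Te^{\beta D_T}\le2^{2\eta L+o(L)}$. Hence the event

$$
H=\{Z_\beta\le e^{\beta\mu n+(\beta+2)\eta L},\ M\ge(\mu-\eta)L\}
$$

has $\mathbb P^*(H)\to1$. Since $H$ is translation invariant,

$$
\mathbb P^*(H)=2^{-L}e^{-n\Lambda(\beta)}\,\mathbb E[Z_\beta;H]\le2^{n-L}e^{(\beta+2)\eta L}\,\mathbb P(H).
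$$

Thus $\mathbb P(M\ge(\mu-\eta)L)\ge e^{-(\beta+3)\eta L}$ for large $L$. As in [16], we combine this with concentration, which gives $\mathbb EM\ge(\mu-O(\sqrt\eta))L$. Let $\eta\to0$ and use concentration once more. ∎

### B. Sequences of high fitness

Sections B–D prove the following statement, which contains Theorem 2(i).

**Proposition 4.** *Assume (A1)–(A3), except that a bounded number of exceptional loci may have arbitrary degrees. Suppose $\kappa\to\infty$. Then $Z_\theta e^{-\theta b}$ is tight for every $\theta>\beta$.*

*Moreover, let $Y\subset V$ have fixed size, and mark each point $w(\sigma)-b$ by $\sigma|Y$. For every $r$, the $r$ largest marked points converge in law to those of a Poisson process of intensity $\beta e^{-\beta x}dx$ with independent uniform marks.*

The exceptional loci meet only $O(L)$ edges, so Sec. A remains valid. It suffices to prove the proposition along a further subsequence of any given subsequence.

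**Clusters.** We use a simple version of the decomposition of dense regular graphs in [17]. Consider partitions of the vertices into $g$ parts, each of size of order $L$, with $o(L^2)$ edges between different parts. Each part has at least $(1-o(1))\ell$ vertices, so $g$ is bounded. Choose a subsequence and partitions with $g$ maximal. They have the following property.

**(P)** For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $L$, a vertex set with at most $\varepsilon'L^2$ boundary edges contains either at most $\varepsilon L$, or all but at most $\varepsilon L$, vertices of each part.

Indeed, if (P) failed, one part could be split along a further subsequence.

Only $o(L)$ vertices have more than a third of their neighbours outside their own part. Move each of them to a part containing the largest number of its neighbours. This preserves (P). We call the resulting parts *clusters*, and write $I_c$ for the terms and $V_c$ for the nonexceptional loci of cluster $c$. For some constant $\gamma>0$, each vertex of $I_c\cup V_c$ has at least $\gamma L$ neighbours in $I_c\cup V_c$.

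We say that $T$ *changes* $c$ if $T\cap V_c\ne\emptyset$. It is *$\varepsilon$-clean* if it hits all terms of each cluster that it changes, and at most $\varepsilon L$ terms of each other cluster.

**Boosts.** Let $F$ be the distribution function of $p_\beta$. On the interior of the support put

$$
k=2F-1,\qquad u=\frac{F(1-F)}{p_\beta},\qquad \bar u=\int u\,p_\beta .
$$

For $|s|\le1/2$, define the increasing bijection $\varphi_s$ by $F\circ\varphi_s=F+sF(1-F)$. Log-concavity makes $p_\beta\circ F^{-1}$ concave and positive on $(0,1)$. It follows that $u$ is positive, continuous and bounded, and that $\varphi_s(x)-x=su(x)(1+O(s))$ uniformly in $x$.

To *boost* $\sigma$ on $J\subset I$ is to apply $\varphi_s$ to the entries $f_i(\sigma)$, $i\in J$. Let $R$ be this map on landscapes, and $h$ the resulting gain in $w(\sigma)$. A change of variables gives, for $\Phi\ge0$,

$$
\mathbb E\Phi=\mathbb E\Big[(\Phi\circ R)\,e^{-\beta h}\prod_{i\in J}\big(1-sk(f_i(\sigma))\big)\Big].\tag{5}
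$$

If $s\ge0$, every other sequence gains between $0$ and $h$.

We call $\sigma$ *$\varepsilon$-typical* if, for every cluster $c$, both $\sum_{i\in I_c}k(f_i(\sigma))$ and $\sum_{i\in I_c}(u(f_i(\sigma))-\bar u)$ have modulus at most $\varepsilon L$.

**Lemma 5.** *For each $\varepsilon>0$ there is $\delta>0$ such that, for large $L$, the following holds with $\mathbb P^*$-probability at least $1-e^{-\delta L}$. The sequence $0$ is $\varepsilon$-typical, and every $T$ with $w(T)\ge(\mu-\delta)L$ is $\varepsilon$-clean. Given any deterministic nonempty sets $T_c\subset V_c$, we may also require that each such $T$ has $T\cap V_c\neq T_c$ for all $c$.*

*Proof.* Typicality follows from Hoeffding's inequality. Assume $\varepsilon<\gamma/4$. Choose $\varepsilon_1$ small in terms of $\varepsilon$, then $\eta$ small in terms of $\varepsilon_1$, and finally $\delta\le\eta$ small.

On $\mathcal E$, the bound $w(T)\ge(\mu-\delta)L$ implies $D_T\ge-3\eta L$. By (3), (4) and a union bound, it is exponentially unlikely that this occurs for any $T$ of the following three kinds.

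1. $|C|<|U|-\varepsilon_1L$. Here take $\lambda=0$.
2. $q>\varepsilon_1L$. Here take $\lambda$ to be a small multiple of $\varepsilon_1$.
3. For some $c$, $|V_c\setminus U|\ge\gamma L/2$ and $T\cap V_c\in\{\emptyset,T_c\}$. Here take $\lambda=0$. Each $U$ admits at most $2g\,2^{L-|U|-\gamma L/2}$ such $T$.

Let $T$ be of none of these kinds. At most $\eta\ell n$ edges lead from $C$ to $V\setminus U$. At most $\ell|U|-(1-\eta)\ell|C|+o(L^2)$ lead from $U$ to $I\setminus C$. So $U\cup C$ has $O(\varepsilon_1L^2)$ boundary edges, and (P) leaves two possibilities for each cluster $c$.

*Case a.* The set $U\cup C$ contains all but $\varepsilon L/2$ vertices of $c$. Then $T$ hits at most $\varepsilon L/2+q\le\varepsilon L$ terms of $I_c$. Every locus of $V_c$ is read by more terms of $I_c$ than this, so $T$ does not change $c$.

*Case b.* The set $U\cup C$ contains at most $\varepsilon L/2$ vertices of $c$. Then every $i\in I_c$ has more than $\eta\ell$ loci outside $U$, so it lies outside $C$ and is hit. Since $T$ is not of the third kind, $T\cap V_c\notin\{\emptyset,T_c\}$. ∎

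From now on, let $\delta=\delta_L\to0$ so slowly that $\delta^3L\to\infty$ and, w.h.p.,

$$
M\ge(\mu-\delta^3)L,\qquad Z_\beta\le e^{(\beta\mu+\delta^3)L}.\tag{6}
$$

Put $\Omega=\{\sigma:w(\sigma)\ge(\mu-\delta)L\}$. By Lemma 5, (2) and translation invariance, there is $\varepsilon_L\to0$ such that w.h.p. all members of $\Omega$ are $\varepsilon_L$-typical and all their differences are $\varepsilon_L$-clean. We now drop the prefix $\varepsilon_L$. Let $\mathcal A$ be the event that this holds together with (6).

For $\theta>\beta$, let $G_\theta(\sigma)=e^{\theta w(\sigma)}/Z_\theta$. On $\mathcal A$, for $y>0$,

$$
G_\theta\big(w<(\mu-y)L\big)\le\exp\big[-(\theta-\beta)yL+(\theta+1)\delta^3L\big].\tag{7}
$$

**Lemma 6.** *For each $\theta>\beta$, $Z_\theta e^{-\theta M}$ is tight.*

*Proof.* Fix a cluster $c$ and $\theta'\in(\beta,\theta)$. A *$c$-class* is the set of sequences with a given restriction to $V_c$. Its *leader* is its fittest member, and its *mass* is its $G_\theta$-measure.

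For an integer $1\le j\le2\theta\delta^2L$, let $E_\sigma$ be the event that $\mathcal A$ holds, $\sigma\in\Omega$, and $\sigma$ leads a class of mass in $(e^{-j-1},e^{-j}]$. Boost $\sigma$ on $I_c$ with $s=j/(\theta'\bar u|I_c|)=o(1)$. On $E_\sigma$, uniformly in $j$, we have $h=(1+o(1))j/\theta'$, and the product in (5) is $e^{o(j)}$.

By cleanness, members of $\Omega$ in the class of $\sigma$ gain $(1-o(1))h$, and other members of $\Omega$ gain nothing. By (7), the weight outside $\Omega$ is $o(e^{-j})$ times the original $Z_\theta$, even after the boost. Since $\theta>\theta'$, for $j$ above a fixed constant the boosted class has mass greater than $1/2$, and $\sigma$ still leads it.

In any landscape, at most one sequence leads a class of mass greater than $1/2$. Summing (5) over $\sigma$ therefore gives

$$
\sum_\sigma\mathbb P(E_\sigma)\le e^{(\beta/\theta'+o(1))j}.
$$

Hence the classes counted by the $E_\sigma$ with $j\ge j_0$ have expected total mass $O(e^{-c_1j_0})$, for some $c_1>0$ and all large $j_0$.

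On $\mathcal A$, the bound $Z_\theta\le Z_\beta^{\theta/\beta}$ shows that a sequence with $w\ge(\mu-\delta^2)L$ has mass at least $e^{-2\theta\delta^2L}$. So the remaining classes of mass at most $e^{-j_0}$ contain no such sequence, and by (7) their total mass is $o(1)$.

For large $j_0$, with probability close to one, at least half the mass therefore lies on sequences whose $c$-class has mass above $e^{-j_0}$ for every $c$. There are only $O(e^{gj_0})$ such sequences. Thus $G_\theta(\sigma^*)$ is bounded below in probability. ∎

Call $M-w(\sigma)$ the *depth* of $\sigma$. By Lemma 6, the number of sequences of depth at most $t$ is tight. The depth of a sample from $G_\theta$ is also tight, because $G_\theta(\text{depth}>t)\le e^{-(\theta-\theta')t}Z_{\theta'}e^{-\theta'M}$.

### C. Networks of diverging connectivity

Fix $\theta\in(\beta,\theta_0)$. Draw $\sigma,\tau$ independently from $G_\theta$ and put $T=\sigma+\tau$. Let $\langle\cdot\rangle$ denote the average over both the samples and the landscape, and let $\pi$ be the resulting law of $T$. By (7), w.h.p. $\sigma$ is typical and $T$ is clean.

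For a deterministic family $\mathcal T$ of sequences, Lemma 6 and the remark after it give the following equivalence, along any subsequence.

**(Q)** $\pi(\mathcal T)\to0$ if and only if, for each $t$, w.h.p. no two sequences of depth at most $t$ differ by a member of $\mathcal T$.

The next lemma rests on identities of Ghirlanda–Guerra type [18]. Its second part holds for sets of terms that grow arbitrarily slowly.

**Lemma 7.** *For every cluster $c$, $\pi(T\text{ changes }c)\to\beta/\theta$. If $J\subset I_c$ and $|J|\to\infty$, then*

$$
\frac1{|J|}\sum_{i\in J}\pi(T\text{ hits }i\text{ but does not change }c)\to0 .\tag{8}
$$

*Proof.* Write $k_i=k(f_i(\sigma))$ and $u_i=u(f_i(\sigma))$. With respect to $p^{\otimes n}$, the vector $(f_i(\sigma))_i$ has density

$$
\psi(x)=2^L\,\mathbb E\big[G_\theta(0)\,\big|\,f_i(0)=x_i\text{ for all }i\big].
$$

The function $\psi$ is increasing, while $\psi(x)e^{-\theta\sum x_i}$ is decreasing. By Harris's inequality, this vector lies stochastically between $p^{\otimes n}$ and $p_\theta^{\otimes n}$. In particular, $u_i$ is bounded below in probability, uniformly in $i$.

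For a sample from $G_{\theta'}$ with $\theta'\in(\beta,\theta)$, the same domination gives $|J|^{-1}\sum_Jk_i\le\int kp_{\theta'}+o(1)$ w.h.p. Since $G_\theta\le G_{\theta'}Z_{\theta'}e^{-\theta'M}$, Lemma 6 transfers this bound to $G_\theta$. Letting $\theta'\downarrow\beta$, we get

$$
\limsup\frac1{|J|}\sum_{i\in J}\langle k_i\rangle\le0 .\tag{9}
$$

Next, $(up)'=-(k+\beta u)p$, and $up$ vanishes at both ends of the support. Also

$$
\frac{\partial G_\theta(\sigma)}{\partial f_j(\sigma)}=\theta\,G_\theta(\sigma)\,G_\theta\{\tau:\sigma+\tau\text{ hits }j\}.
$$

If $\chi$ is a bounded function of the entries of $\sigma$ other than $f_j(\sigma)$, integration by parts gives

$$
\langle\chi\,(k_j+\beta u_j)\rangle=\theta\langle\chi\,u_j\mathbf 1\{T\text{ hits }j\}\rangle .\tag{10}
$$

Fix $i\in I_c$, take $\chi=1$ or $\chi=u_i$, and average over $j\in I_c\setminus\{i\}$. Typicality and cleanness give, uniformly in $i$,

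$$
\beta\langle\chi\rangle=\theta\langle\chi\,\mathbf 1\{T\text{ changes }c\}\rangle+o(1).\tag{11}
$$

The choice $\chi=1$ proves the first claim. Now subtract (11) with $\chi=u_i$ from (10) with $j=i$ and $\chi=1$. A clean $T$ that changes $c$ hits $i$, so

$$
\theta\langle u_i\mathbf 1\{T\text{ hits }i\text{ but does not change }c\}\rangle=\langle k_i\rangle+o(1).
$$

Average over $J$, and use (9) and the lower bound on $u_i$. ∎

A nonzero $T$ consisting of exceptional loci changes no cluster, yet hits at least $\kappa/g$ terms of some cluster. There are boundedly many such $T$, so (8) gives

$$
\pi(T\ne0\text{ and }T\text{ changes no cluster})\to0 .\tag{12}
$$

We next show that a type of mutation that occurs with positive probability is available from every nearly optimal sequence.

**Lemma 8.** *Let $0\notin\mathcal T$ and $\liminf\pi(\mathcal T)>0$.*

*(a) For all $t,\varepsilon>0$ there is $K$ such that, for large $L$, with probability at least $1-\varepsilon$, every $\sigma$ of depth at most $t$ has a $T\in\mathcal T$ for which $\sigma+T$ has depth at most $K$.*

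*(b) If each member of $\mathcal T$ hits all terms, then $M-b$ is tight and $\liminf2^{-L}|\mathcal T|>0$.*

*Proof.* (a) Put $\Gamma(\sigma)=w(\sigma)-\max_{T\in\mathcal T}w(\sigma+T)$. By (12), (Q) and cleanness, w.h.p. any two distinct sequences of depth at most $t$ have a cluster in which they share no entry.

On this event and $\mathcal A$, boost a sequence $\sigma$ of depth at most $t$ on all of $I$, with $s=K_1/L$. For $K_1$ large in terms of $t$, it becomes the maximiser. The factor multiplying $\Phi\circ R$ in (5) is bounded below, and $\Gamma(\sigma)$ grows by a bounded nonnegative amount. Summing over $\sigma$, we find a constant $K_t$ such that, for all $y$,

$$
\begin{aligned}
\mathbb P(\exists\,\sigma\text{ of depth}\le t:\Gamma(\sigma)\le y)&\le K_t\,\mathbb P(\Gamma(\sigma^*)\le y+K_t)+o(1),\\
\mathbb P(\exists\,\sigma\text{ of depth}\le t:\Gamma(\sigma)>y)&\le K_t\,\mathbb P(\Gamma(\sigma^*)>y)+o(1).
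\end{aligned}\tag{13}
$$

Since $\pi(\mathcal T)$ is bounded below and sampled depths are tight, the left side of the first line is bounded below for some $y=t$. So $\mathbb P(\Gamma(\sigma^*)\le y_0)\ge c_2$ for constants $y_0,c_2>0$.

Now observe that

$$
\mathbb P(\Gamma(\sigma^*)>y)=2^L\,\mathbb P\big(w(0)\ge w(\tau)\ \forall\tau,\quad w(0)-w(T)>y\ \forall T\in\mathcal T\big).
$$

These constraints are linear in the entries and in $y$. By Prékopa's theorem, this function of $y$ is log-concave. It equals $1$ at $y=0$, so it is at most $(1-c_2)^{y/y_0}$ for $y\ge y_0$. The second line of (13) now proves (a).

(b) Put $M_{\mathcal T}=\max_{T\in\mathcal T}w(T)$, and condition on the entries of $0$. The variable $M_{\mathcal T}$ does not involve them and is increasing in the other entries. The event $\{\sigma^*=0\}$ is decreasing in the other entries. Harris's inequality and (a) give

$$
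1-\varepsilon\le\mathbb P(\Gamma(\sigma^*)\le K)\le\mathbb P(M'_{\mathcal T}\ge M-K),\tag{14}
$$

where primes refer to an independent landscape. As $M'\ge M'_{\mathcal T}$, the symmetric variable $M-M'$ is tight. Hence so is $M-b$.

Suppose $2^{-L}|\mathcal T|\to0$ along a subsequence. The set of sequences of depth at most $K$ has tight size and a translation invariant law, so w.h.p. it misses $\mathcal T$. Then $M'_{\mathcal T}<M'-K$ w.h.p., and the right side of (14) is at most $1/2+o(1)$. This is a contradiction for $\varepsilon<1/2$. ∎

**Lemma 9.** *For each $t$, w.h.p. distinct sequences of depth at most $t$ share no entry. Moreover, $M-b$ is tight.*

*Proof.* By (Q), (12) and cleanness, the first claim follows once we exclude the following situation. Along a subsequence, for some nonempty proper set $A$ of clusters,

$$
\pi(T\text{ changes exactly the clusters in }A)\ge c_3>0 .
$$

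The endpoints of a maximal matching between the clusters in $A$ and the other clusters meet every edge between these two sides. As $\kappa\to\infty$, the size of this matching diverges. Along a subsequence we thus find clusters $c,c'$, exactly one of them in $A$, and $a\to\infty$ disjoint edges from $I_c$ to $V_{c'}$. Let $X$ be the set of the $a$ loci on these edges.

Call $T$ *light* if $|T\cap X|\le a/(4g)$. If $T$ does not change $c'$, it is light. By (8) and Markov's inequality, the same holds up to $\pi$-probability $o(1)$ if $T$ does not change $c$. By Lemma 7, $T$ changes both $c$ and $c'$ with probability at most $\beta/\theta-c_3+o(1)$, while it changes any given cluster with probability $\beta/\theta+o(1)$. Hence, for every cluster $d$, the family $\mathcal T_d$ of light sequences that change $d$ satisfies

$$
\pi(\mathcal T_d)\ge c_3-o(1).
$$

Number the clusters $1,\dots,g$, and let

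$$
\mathcal U_d=\{T:T\text{ changes }1,\dots,d,\ \ |T\cap X|\le da/(4g)\}.
$$

We show by induction that $\liminf\pi(\mathcal U_d)>0$. This holds for $\mathcal U_1=\mathcal T_1$.

For the inductive step, colour each nonempty subset of each $V_e$ red or blue, independently and uniformly. Let $\mathcal U'$ consist of the members of $\mathcal U_d$ whose nonempty intersections with the $V_e$ are all red. Let $\mathcal T'$ consist of the members of $\mathcal T_{d+1}$ for which they are all blue. The last assertion of Lemma 5, together with (2), gives

$$
\max_{T_e\ne\emptyset}\pi(T\cap V_e=T_e)\to0 .
$$

So the mean of $\pi(\mathcal U')\pi(\mathcal T')$ over colourings is at least $4^{-g}\pi(\mathcal U_d)\pi(\mathcal T_{d+1})-o(1)$. Fix a colouring that attains at least this value.

Apply Lemma 8(a) first to $\mathcal U'$ and then to $\mathcal T'$. With probability at least $1/2$, there are $T\in\mathcal U'$ and $T'\in\mathcal T'$ such that $\sigma^*+T+T'$ has bounded depth. The colours prevent $T$ and $T'$ from cancelling on a cluster, so $T+T'\in\mathcal U_{d+1}$. By (Q), the induction is complete.

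The clean members of $\mathcal U_g$ hit all terms and have $\pi$-measure bounded below. But they satisfy $|T\cap X|\le a/4$, so they form at most a fraction $e^{-a/8}\to0$ of all sequences. This contradicts Lemma 8(b) and proves the first claim.

Finally, the family of all $T$ that hit every term now has $\pi$-measure tending to $\beta/\theta$. Lemma 8(b) shows that $M-b$ is tight. ∎

### D. The Gumbel law

*Proof of Proposition 4.* Tightness of $Z_\theta e^{-\theta b}$ follows from Lemmas 6 and 9. We identify the extremal process by an invariance argument, in the spirit of [19], and by the order statistic property of mixed Poisson processes [20].

Let $\xi_1>\xi_2>\cdots$ be the values $w(\sigma)-b$, and $z_j$ their marks. Pass to a subsequence along which they converge in law, allowing the value $-\infty$. We keep the same notation for the limit. We know that $\xi_1$ is finite. Suppose $\xi_1,\dots,\xi_r$ are finite.

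Let $\nu$ be the law of $(x,z,y)$, where $(x,z)$ lists the first $r$ marked points in uniformly random order and $y=\xi_{r+1}\in[-\infty,\infty)$. Let $\phi\ge0$ be continuous with compact support in $O=\{\min_jx_j>y\}$. We claim that, for $h\in\mathbb R^r$,

$$
\int\phi(x+h,z,y)\,d\nu\le e^{\beta\sum h_j}\int\phi\,d\nu .\tag{15}
$$

At finite $L$, fix sequences $\sigma^1,\dots,\sigma^r$ that share no entries. Boost each $\sigma^j$ on $I$ with $s_j=h_j/(\bar un)$. Fix a large $t$, and consider the event that $\mathcal A$ holds, these are the top $r$ sequences, they lie above $b-t$, and no two sequences above $b-t$ share an entry.

On this event, $w(\sigma^j)$ moves by $h_j+o(1)$, and the combined factor in (5) is $e^{-\beta\sum h_j+o(1)}$. The other sequences above $b-t$ do not move. The rest stay below $b-t+O(|h|)$. Apply (5) to $\phi$, evaluated at these $r$ marked points and the largest remaining point, and sum over the tuples. By Lemma 9, letting $L\to\infty$ and then $t\to\infty$ gives (15).

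Using (15) for $h$ and $-h$, we see that $e^{\beta\sum x_j}\nu$ is invariant under translations of $x$ within $O$. On $O$ it is therefore Lebesgue measure in $x$ times a measure in $(z,y)$. The boundary of $O$ has no mass, because a translation with all $h_j>0$ carries it to a null subset of $O$. Also $y>-\infty$ almost surely, because $e^{-\beta x}$ is not integrable on $\mathbb R$. By induction, all $\xi_j$ are finite.

Put $\zeta_j=e^{-\beta\xi_j}$. We have shown that $(\zeta_j/\zeta_{r+1})_{j\le r}$ are uniform order statistics, independent of $(\zeta_{r+1},z_1,\dots,z_r)$. We have also shown that these marks are exchangeable given $\zeta_{r+1}$.

As $r\to\infty$, the order statistics multiplied by $r$ converge to a unit Poisson process. Hence $r/\zeta_{r+1}$ is tight in $(0,\infty)$. Take a subsequential limit and apply de Finetti's theorem to the marks. We obtain random rates $\rho_z$, with sum $\rho\in(0,\infty)$, given which the $\zeta_j$ with mark $z$ form independent Poisson processes of rates $\rho_z$.

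It remains to show that the rates are deterministic. Fix a sequence $\sigma$ with mark $z$ and condition on its entries. Two events are decreasing in the other entries:

* $\sigma$ is the maximiser;
* no sequence with mark $z$ that shares no entry with $\sigma$ exceeds $b$.

Apply Harris's inequality, integrate over $e^{-\beta(w(\sigma)-b)}<\varepsilon<1$, and sum over $\sigma$. By Lemma 9, the limit is

$$
\mathbb E\int_0^\varepsilon\rho_ze^{-\rho y}e^{-\rho_z(1-y)}dy\ \ge\ \mathbb E[e^{-\rho_z}]\ \mathbb E\int_0^\varepsilon\rho_ze^{-\rho y}dy .
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\mathbb E[\rho_ze^{-\rho_z}]\ge\mathbb E[\rho_z]\,\mathbb E[e^{-\rho_z}]$. So $\mathbb E\rho_z<\infty$, and since $e^{-x}$ is strictly decreasing, $\rho_z$ is constant. Translation invariance makes the rates equal, and the definition of $b$ gives $\rho=1$. ∎

*Proof of Theorem 2(iii).* With no sparse cut we have $g=1$. Also $\kappa\to\infty$, since a bounded separating set would give a sparse cut. Every nonzero clean $T$ now hits all terms.

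Fix $x$. Since $b=\mu L+o(L)$, Lemma 5 and (2) give

$$
\mathbb P(\text{exactly one sequence exceeds }b+x)=2^L\,\mathbb P(w(0)>b+x)\,\mathbb P(M^\circ\le b+x)+o(1),
$$

where $M^\circ$ is the maximum over sequences that share no entry with $0$. Since $\sigma^*$ is uniform, $M^\circ=M$ w.h.p. Proposition 4 therefore gives $2^L\,\mathbb P(w(0)>b+x)\to e^{-\beta x}$. Hence $\tilde b-b\to0$. ∎

### E. Networks with several modules

Fix $\beta<\theta'<\theta<\theta_0$.

*Proof of Theorem 3(iii).* The sum $Q_{j,y}=\sum_{\xi\in\Pi_{j,y}}e^{\theta\xi}$ is a positive stable variable of index $\beta/\theta$. Given the Poisson processes, the expected number of states with value above $x$ is at most

$$
Ke^{-\theta x}\sum_z\prod_jQ_{j,z|Y_j}<\infty .
$$

In particular, the maximum in (1) exists.

Each $\theta^{-1}\ln Q_{j,y}$ is stochastically bounded by a constant plus an exponential variable of rate $\beta$. Let $\Xi$ be a sum of $m$ independent such exponentials. Since $\theta>\beta$,

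$$
\mathbb P(M_{\mathcal S}>x)\le K'\,\mathbb E\min\big(1,e^{\theta(\Xi-x)}\big)=O(x^{m-1}e^{-\beta x}).
$$

For the lower bound, use the state with $z=0$ and the top point of each process. Its value is a sum of $m$ independent Gumbel variables and finitely many independent entries. Each of these Gumbel variables has density at least $e^{-1}\beta e^{-\beta x}$ on $x>0$, which gives the bound. ∎

*Proof of Theorem 3(i).* If a bounded set $\Delta$ of vertices is removed, each connected component that remains has at least $(1-o(1))\ell$ loci. We can therefore choose a subsequence and bounded sets $\Delta$ that maximise the number $m$ of components. By maximality, the connectivity of each component diverges. In this subsection, $V_j$ denotes the loci of component $j$.

Pass to a subsequence along which each of the finitely many counts below is constant or divergent, and the incidences among the bounded sets are fixed. We construct a skeleton as follows.

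* The couplings are the terms in $\Delta$, together with the following terms: whenever a locus in $\Delta$ is read by boundedly many terms of a component, those terms are made couplings.
* $\Delta_j$ is the set of loci in $\Delta$ read by a diverging number of terms of component $j$.
* $A_i$ is the set of $j$ for which the coupling $i$ reads a diverging number of loci of $V_j$.
* $Y_j$ consists of $\Delta_j$ and the loci of $V_j$ read by couplings $i$ with $j\notin A_i$.

By (A2), each $A_i$ is nonempty, and each locus of $\Delta$ lies in some $\Delta_j$. In the skeleton, coupling $i$ is assigned the set $B_i\cap Y$.

Module $j$ has the loci $V_j\cup\Delta_j$ and those terms of component $j$ that are not couplings. It is obtained from component $j$ by deleting boundedly many vertices and adding boundedly many loci of diverging degree. Its fitness function $w_j$ therefore satisfies Proposition 4. Choose the centring $b_j$ so that each mark in $\{0,1\}^{Y_j}$ has limiting intensity $\beta e^{-\beta x}dx$.

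The $w_j$ are independent. A sequence $\sigma$ is a tuple $(\sigma^1,\dots,\sigma^m)$ of module sequences that agree on common loci, and

$$
w(\sigma)-\sum_jb_j=\sum_j\big(w_j(\sigma^j)-b_j\big)+\sum_{\text{couplings }i}f_i(\sigma).\tag{16}
$$

First restrict to tuples with $w_j(\sigma^j)-b_j>-t$ for all $j$. These marked points converge jointly to the points of the $\Pi_{j,y}$ above $-t$.

If $j\in A_i$, then w.h.p. distinct points of module $j$ above $-t$ differ on $B_i\cap V_j$. To see this, apply Proposition 4 to arbitrarily large subsets of $B_i\cap V_j$ of fixed size. So, w.h.p., two restricted tuples use the same entry of coupling $i$ exactly when they agree on $B_i\cap Y$ and use the same points in the modules of $A_i$. The restricted maximum of (16) therefore converges in law to the correspondingly restricted maximum in (1).

Given the modules, the probability that (16) exceeds $x$ for some other tuple is at most

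$$
Ke^{-\theta x}e^{-(\theta-\theta')t}\sum_jZ^{(j)}_{\theta'}e^{-\theta'b_j}\prod_{j'\ne j}Z^{(j')}_\theta e^{-\theta b_{j'}},
$$

where $Z^{(j)}$ is formed from $w_j$. The sum is tight by Proposition 4. Letting $t\to\infty$ shows that $M-\sum_jb_j$ converges in law to $M_{\mathcal S}$. ∎

*Proof of Theorem 3(ii).* Given $\mathcal S$, take $m$ disjoint blocks of $\ell$ loci, each read by $\ell$ terms, and add the loci of $Y$. If $v\in Y$ lies in $n_v$ of the sets $Y_j$, let $\lfloor\ell/n_v\rfloor$ terms of each corresponding block read $v$ as well. For each coupling $i$, add a term that reads $B_i$ and $\lfloor\ell/|A_i|\rfloor$ loci of each block in $A_i$. All degrees are $\ell+O(1)$. The preceding proof, with $\Delta$ consisting of $Y$ and the couplings, gives the limit $M_{\mathcal S}$. ∎

*Proof of Theorem 2(ii).* Along a subsequence on which $\kappa$ is bounded, the construction above has $m\ge2$. By Theorem 3(iii), the resulting limit is not a Gumbel law of any location or scale. The convergence of types theorem then excludes a Gumbel limit under every affine normalisation. ∎

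## IV. Conclusions

For a log-concave parent and an asymptotically regular network with $\ell$ of order $L$, the skeleton laws (1) are, up to location and scale, all the nondegenerate limit laws of the largest fitness. The i.i.d. law is lost exactly when, along a subsequence, a bounded number of loci and terms separates the network.

The simplest new case has two modules, empty $Y$ and no couplings. Here

$$
\mathbb P(M_{\mathcal S}\le x)=\int_0^\infty e^{-t-W/t}\,dt=2\sqrt W\,K_1(2\sqrt W),\qquad W=e^{-\beta x},
$$

where $K_1$ is the modified Bessel function. This is the factor found in [1] for an exponential parent. In the present model it appears for every log-concave parent.

Several questions remain open. We have found the location factor to accuracy $o(1)$ only when there is no sparse cut. For $\ell=o(L)$ we have obtained only the leading order. Irregular networks, heavy-tailed parents and maxima at a fixed number of mutations are not covered.
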